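# Tight Bounds on 0–1 Formulations of the Order-Preserving Submatrix Problem for Every Fixed Pattern

Claude

*Autonomous unpublished manuscript*

This paper concerns the $w$-OPSM problem of Trapp and Prokopyev, which asks for a largest submatrix whose rows rise and fall according to a fixed pattern $w$ once its columns are reordered. Let $N_w(n)$ count the column sequences along which one row with $n$ distinct entries follows $w$. For an $m\times n$ matrix, a polynomial-size linear mixed 0–1 program with $\lceil\log_2(mN_w(n))\rceil$ binary variables describes all optimal submatrices. We prove that this is asymptotically best possible for every pattern. For each $\varepsilon>0$ and all large $n$, there is a matrix with polynomially many rows on which any polynomial-size program that retains all optimal submatrices needs $(1-\varepsilon)\log_2N_w(n)$ binary variables. The bound is unconditional. For polynomial-time computable patterns, we also exclude running time $N_w(n)^{o(1)}m^{O(1)}$ unless FPT = W[1].

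*Key words:* biclustering; order-preserving submatrix; integer programming; extended formulations; parameterized complexity

---

## 1 Introduction

Let $A=(a_{ij})_{m\times n}$ be a data matrix whose rows are features and whose columns are samples. A *pattern* is an infinite word $w=w_1w_2\ldots$ over $\{-1,+1\}$. A *run* is a maximal string of equal consecutive letters.

**Definition 1** *Row $i$ supports a sequence $s=(s_1,\dots,s_\ell)$ of distinct columns if*

$$w_j\,a_{i,s_j}<w_j\,a_{i,s_{j+1}},\qquad j=1,\dots,\ell-1.$$

*A $w$-OPSM consists of the columns of such a sequence and a set of rows that support it. Its area is its number of entries.*

The all-ones pattern gives the order-preserving submatrices (OPSMs) of Ben-Dor et al. [2]. These have been approached through enumeration [4], approximation [6] and integer programming [16, 17]. Trapp and Prokopyev [17] introduced general patterns and showed that each gives an NP-hard problem. For the increasing pattern they sort the columns by one row at a time and solve a program in which only the $n$ column variables need to be binary. They close by proposing to extend this formulation to general $w$.

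We determine how few binary variables such an extension can have. Let $\beta_j$ be the number of permutations of length $j$ that rise and fall according to $w_1\ldots w_{j-1}$. A row with distinct entries supports exactly

$$N=N_w(n)=\sum_{j=1}^{n}\binom nj\beta_j$$

sequences. Consider polynomial-size programs that retain all optimal submatrices, on matrices with polynomially many rows. We show that the number of binary variables they need in the worst case is $\log N$, up to a factor arbitrarily close to 1. (Logarithms have base 2.) Allowing a series of polynomially many programs does not help.

Table 1 gives examples. In this sense the iterative approach of [17] is asymptotically optimal, while for an alternating pattern one must spend almost as many bits as it takes to name an arbitrary permutation.

**Table 1:** The value of $\log N_w(n)$, up to a factor $1+o(1)$.

| Pattern | $\log N_w(n)$ |
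|---|---|
| increasing | $n$ |
| the $i$-th run has length $\lceil i^a\rceil$, for fixed $a>0$ | $\frac1{a+1}\,n\log n$ |
| periodic and not constant | $n\log n$ |

The closest work on formulations is by Cevallos et al. [3]. For the matching, cut and other polytopes they bound the number of general integer variables from below, in several cases to within logarithmic factors. We treat binary variables and obtain the leading constant. We know of no earlier bound of this kind for OPSMs.

For running times, Lokshtanov et al. [10] and Kim and Gonçalves [8] derive $2^{\Omega(n\log n)}$ bounds for permutation problems from the Exponential Time Hypothesis. Recently reported subexponential algorithms for ordering problems [15] call that hypothesis into question, and we do not use it. Like Molter [11], we base our running-time bound on FPT ≠ W[1].

Section 2 gives the upper bounds. Section 3 contains the main construction, which stores almost $\log N$ bits in a column sequence so that rows can read them. Section 4 derives the lower bounds.

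## 2 Computational Complexity Issues

The decision version of the $w$-OPSM problem is as follows.

**Instance:** A matrix $A$ and positive integers $k\le m$ and $\ell\le n$.

**Question:** Is some sequence of $\ell$ columns supported by $k$ rows?

The optimization version maximizes the area, and its value can be found from $mn$ such questions. As in [17], a submatrix is represented by its incidence matrix $z\in\{0,1\}^{m\times n}$, and the objective is $\sum_{i,j}z_{ij}$.

**Definition 2** *Consider a series of linear mixed 0–1 programs, each maximizing $\sum z_{ij}$ over $z\in\mathbb R^{m\times n}$ and any further variables. Collect the $z$-parts of all solutions that attain the best value in the series. The series is* exact *for $A$ if these points have the same convex hull as the incidence matrices of the largest $w$-OPSMs.*

The programs may depend arbitrarily on $A$ and may cut off any suboptimal submatrix. They must retain all optimal ones. Without some such requirement, a program could simply write down one optimum.

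For the increasing pattern, both GF-OPSM and the series of $m$ programs in Algorithm 1 of [17] are exact. The latter stays exact when all variables except the $n$ column variables $y_j$ are relaxed to $[0,1]$. Indeed, its constraints still force $z_{ij}=x_iy_j$, and they force $x_i=0$ when row $i$ has an inversion on the chosen columns.

We record some facts about $N$. Appending or deleting a last entry shows that $\beta_{j-1}\le\beta_j\le j\beta_{j-1}$. Hence

$$N_w(n)\ge2^n-1,\qquad N_w(n+1)\le(n+3)N_w(n).\tag{1}$$

If $w_1\ldots w_{n-1}$ has $r$ runs, the longest of length $L$, then $n!/(L+1)^n\le N\le(r+1)^n$. For the upper bound, assign each column to a run or to none. For the lower bound, divide the positions into $L+1$ levels by the length of the longest descent from them, in either direction, and give larger values to higher levels. These bounds yield Table 1.

**Proposition 1** *Given $w_1\ldots w_{n-1}$, a largest $w$-OPSM can be found in time $N\cdot(mn)^{O(1)}$. There is also a single exact program of size $(mn)^{O(1)}$ with $\lceil\log(mN)\rceil$ binary variables.*

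**Proof.** As in [17], we guess a row of the solution. After its ties are broken, it supports $N$ sequences, each given by a subset and a permutation with the prescribed pattern.

Describe a permutation by the rank $r_p$ of its $p$-th entry among the first $p$ entries. Step $p$ rises exactly when $r_{p+1}>r_p$, so dynamic programming counts the completions of any prefix. We can therefore number the $mN$ candidates and recover a candidate from its number in polynomial time. Trying them all proves the first claim.

For the second, let the binary variables spell the number of a candidate. A polynomial-size circuit computes indicators $y_j$ of its columns and $o_i$ of its supporting rows, and returns zeros on invalid numbers. The usual inequalities for Boolean gates force the correct values on continuous gate variables. Add $0\le x_i\le o_i$ and the standard linearization of $z_{ij}=x_iy_j$. ■

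## 3 Encoding Bits in a Column Sequence

A *rank matrix* has a permutation of $1,\dots,n$ in every row. We specify a row by listing the columns from smallest entry to largest.

Suppose that bits $\xi_1,\dots,\xi_\nu$ are divided into intervals called *cells*. A *constraint* is a set of cells together with a truth table on their bits. For a list $\Phi$ of constraints, $|\Phi|$ is the total number of table entries.

**Theorem 1** *For each rational $\delta\in(0,1/2]$ one can compute $c$ and $n_0$ with the following property. For every pattern $w$ and $n\ge n_0$ there are:*

- *integers $\ell$ and $\nu$ with $(1-\delta)\log N\le\nu\le2\log N$;*
- *a division of $\nu$ bits into cells of at most $c\log n$ bits;*
- *a set $\Lambda$ with $|\Lambda|\le2^{\delta\nu}$.*

*For every nonempty list $\Phi$ there are then an integer $k$ and rank matrices $A_\mu$, $\mu\in\Lambda$, with $n$ columns and at most $n^c|\Phi|^2$ rows. Some rows are tagged with a constraint and a satisfying assignment of its bits, and the following hold.*

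*(a) Every $w$-OPSM of $A_\mu$ with area at least $k\ell$ has $\ell$ columns and at most $k$ untagged rows. Its tagged rows belong to distinct constraints, and their assignments agree with a single $\xi\in\{0,1\}^\nu$.*

*(b) For every $\xi$, some $A_\mu$ has a $w$-OPSM with $\ell$ columns, $k$ untagged rows, and one tagged row agreeing with $\xi$ for each constraint that $\xi$ satisfies.*

*Given $w_1\ldots w_{n-1}$ and $\Phi$, the matrices can be listed in time $n^c|\Phi|^3$ each.*

Long runs will store bits in the choice of their columns. Shorter runs will store bits in which columns are neighbors. The main difficulty is that a row cannot refer to a position in the sequence, so the intended structure has to be forced by counting.

Throughout, $n$ is large. Constants in $O(\cdot)$ are absolute unless subscripted, and all estimates are effective and uniform in $w$.

### 3.1 Fixing the Number of Columns

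In a sequence of length $j\ge2$, the letter $w_p$ governs the *step* between positions $p$ and $p+1$. The ends of runs are *turning* positions, and each is a *valley* or a *peak*. All other positions are *interior*. Let $\tau(j)$ be the number of turning positions. The *score* of a sequence in a group of rows is its length times the number of those rows that support it.

**Lemma 1** *There is an $\ell\ge n/2$, depending only on $w$ and $n$, such that*

$$\log\Big(\tbinom n\ell\beta_\ell\Big)\ge(1-o(1))\log N\tag{2}$$

*and the following holds. For each row $\sigma$ there is a group of $O(n^3)$ rows whose highest-scoring sequences are exactly the sequences of length $\ell$ supported by $\sigma$.*

**Proof.** Take $\zeta$ copies of $\sigma$. For each column $v$, add $\sigma$ with $v$ moved to the front, and $\sigma$ with $v$ moved to the end.

Suppose that $\sigma$ supports a sequence of length $j\ge2$. Of the two rows for $v$, both support it if $v$ is unused, one does if $v$ is at a turning position, and neither does otherwise. Its score is therefore

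$$\varphi(j)=j\big(\zeta+2(n-j)+\tau(j)\big).$$

A sequence not supported by $\sigma$ has score at most $4n$, since a supporting row must move an end of a violated step. A single column has score $\zeta+2n$. Both values are below $\varphi(\lceil n/2\rceil)$.

Suppose first that $\tau(n)>n/\sqrt{\log n}$. Take $\zeta=3n^2$, so that only $j=n$ maximizes $\varphi$. The peaks can receive the largest values in any order, so $\beta_n\ge\lfloor\tau(n)/2\rfloor!$ and $n=o(\log\beta_n)$. Since $N\le2^n\beta_n$, the choice $\ell=n$ satisfies (2).

Otherwise, choose $\ell_0\ge n/2$ maximizing $\binom nj\beta_j$, which is possible because $\beta_j$ is nondecreasing. Take $\zeta=4\ell_0-2n$. Then

$$\varphi(j)=2\ell_0^2-2(j-\ell_0)^2+j\tau(j).$$

Every maximizer satisfies $\ell_0\le j\le\ell_0+o(n)$. Thus $\beta_j\ge\beta_{\ell_0}$ and $\binom nj\ge2^{-o(n)}\binom n{\ell_0}$, so every maximizer satisfies (2).

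To break ties, take $n$ copies of the whole group and one more copy of $\sigma$. The score $n\varphi(j)+j$ singles out the largest maximizer, which we call $\ell$. ■

### 3.2 A Partial Order on the Columns

Put $u=n-\ell$. Let $L_1,\dots,L_r$ be the lengths of the runs of $w_1\ldots w_{\ell-1}$, and set

$$h=u\log\frac nu+\sum_iL_i\log\frac n{L_i},$$

where the first term is 0 if $u=0$. We call $L_i\log(n/L_i)$ the *contribution* of run $i$. Since $\binom n\ell\beta_\ell\le n!/(u!\prod L_i!)\le n2^h$, inequalities (1) and (2) give

$$h\ge(1-o(1))\log N,\qquad h\ge n/2.\tag{3}$$

**Runs.** Fix a large even constant $t$ and put $C=2^{t^3}$. Choose $K\in\{t^2,t^4,\dots,t^{2t}\}$ so that the runs with length in $[K/t^2,K)$ contribute at most $h/t$ in total. A run is *short* if its length is below $K$, *long* if its length exceeds $n/C$, and *medium* otherwise. The total length $S$ of the short and medium runs satisfies

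$$S\le h/t^3.\tag{4}$$

Mark every $(t+1)$-st run, choosing the offset so that the marked runs contribute at most $h/(t+1)$. The $t$ runs between two successive marked runs form a *piece* if all $t+2$ runs are short. Short runs outside pieces are *idle*. The *type* of a piece is its subword of $w$. There are $O_t(1)$ types.

We divide the runs into *families*:

- all long runs form one family, and all medium runs form another;
- each idle run is a family by itself;
- for each type and each $j\le t$, the $j$-th runs of the pieces of that type form a family.

**Columns.** Every position that is not interior to a long run gives a column of the same name. We call the column turning if the position is turning.

Number the long runs $1,\dots,\rho$, where $\rho<C$, and put $M=\lfloor n/C^2\rfloor$. Create sets $G_0,\dots,G_M$, each consisting of $\rho$ numbered columns called *gates*. For the $i$-th long run, of length $L$, split $L-M-2$ as evenly as possible into $f_{1i}+\dots+f_{Mi}$. Put $f_{b0}=f=\lfloor u/M\rfloor$. Create *blocks* $F_1,\dots,F_M$ of *free* columns, with $|F_b|=\sum_{i=0}^{\rho}f_{bi}$. If $\rho=0$, we instead put $f=0$ and create no gates or free columns.

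Finally, add $u-Mf$ *dummy* columns. There are now $n$ columns.

**Order.** For a family, let $V$ and $W$ be the sets of valleys and peaks of its runs. If it is not the long family, let its *layer* $Y_i$ consist of its interior positions that lie $i$ steps above the valley of their run. Impose

$$V\prec Y_1\prec Y_2\prec\dots\prec W,$$

meaning that every column of an earlier set is below every column of a later one. For the long family impose

$$V\prec G_0\prec F_1\prec G_1\prec\dots\prec F_M\prec G_M\prec W,$$

and order each $F_b$ totally. There are no other relations. Families share only minimal and maximal elements, so $\prec$ is a partial order.

For a type with $g$ pieces of $\lambda$ steps each, let the layer $X_i$, $0\le i\le\lambda$, consist of the $g$ positions that lie $i$ steps from the left end of their piece. Those $X_i$ that consist of turning columns are also denoted, in order, by $T_0,\dots,T_t$.

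A *bundle* is one of the following lists of layers:

- the layers $X_1,\dots,X_{\lambda-1}$ of one type;
- the layers $Y_{(a-1)t+1},\dots,Y_{at}$ of the medium family, where $Y_{at}\neq\emptyset$. Here we put $g=|Y_{at}|$.

In each layer of a bundle we fix $g$ *active* columns. In the first case these are all its columns. In the second they are the columns of the runs that reach $Y_{at}$.

Fix a linear extension $\sigma$ of $\prec$ in which each bundle is an interval, and the gates and free columns together form an interval. To obtain one, put the valleys outside bundles first and the peaks outside bundles last. The remaining columns of the different types, of the medium family, of the long family and of the idle runs form mutually incomparable sets. List these sets and the dummy columns in turn.

### 3.3 Enforcing the Structure

Call a sequence $s$ of length $\ell$ *regular* if it has four properties.

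- **(R1)** Each step is a relation of $\prec$, in the direction given by $w$.
- **(R2)** Every column that is neither free nor dummy is used.
- **(R3)** Each block has exactly $f$ unused columns.
- **(R4)** For each type and $0<i<\lambda$, each column of $X_i$ has one neighbor in $X_{i-1}$ and one in $X_{i+1}$.

**Lemma 2** *If $s$ satisfies (R1) and (R2), then the following hold.*

*(i) The turning columns occupy exactly the turning positions.*

*(ii) Each long run of $s$ contains one gate from every $G_b$, and all used free columns lie in long runs. The interior of a medium run of length $L$ consists of one column from each of the medium layers $Y_1,\dots,Y_{L-1}$.*

*(iii) For each type and $0<i<\lambda$, every column of $X_i$ has two neighbors, both in $X_{i-1}\cup X_{i+1}$. If it is not turning, it has one in each.*

**Proof.** A minimal or maximal column cannot occupy an interior position. Counting then gives (i).

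The interior of a run of $s$ is therefore a chain of nonturning columns. If it is nonempty, it lies in a single family, which we say the run *visits*. A family of $g$ runs with nonempty interiors has an antichain of $g$ used nonturning columns, namely $Y_1$ or $G_0$. So at least $g$ runs visit it. Summing over the families shows that exactly $g$ do. Outside the medium family, each visiting run thus takes one column from every layer or gate set.

Runs that visit families of short runs are short. By the count, they include all short runs with an interior. Runs that visit the medium family have length at most $n/C$, so they are exactly the medium runs. The long runs therefore visit the long family.

A medium run of length $L$ takes at most $\min\{L-1,i\}$ columns from $Y_1\cup\dots\cup Y_i$. These bounds sum to the size of that union, so all are attained, for every $i$. This proves (ii).

We next show that neither $s_1$ nor $s_\ell$ is a column of a piece. Let $e\in\{1,\ell\}$.

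- If the run at position $e$ is not short, then $s_e$ lies in $V\cup W$ for the medium or long family. Such a column belongs to no piece, because pieces are flanked by idle runs.
- If that run is short, then it is idle, and column $e$ belongs to no piece. This column is comparable with only one other turning column. It cannot be the common end of two runs of $s$, so it is $s_1$ or $s_\ell$.

The two values of $e$ give different columns. This is clear when both fall under the same case. Otherwise, exactly one of the two columns is an end of a medium or long run of the pattern. Both ends of $s$ are thus accounted for.

Now fix a type, and let $n_j$ count the runs of $s$ that join $T_{j-1}$ to $T_j$. For $0<j<t$, the other turning columns comparable with a column of $T_j$ lie in $T_{j-1}\cup T_{j+1}$. Hence

$$n_j+n_{j+1}=2g.$$

A column of $T_0$ is comparable with just one other turning column outside $T_1$, the far end of its marked run. At least one of its two runs goes to $T_1$, so $n_1\ge g$. Likewise $n_t\ge g$. As $t$ is even, $n_t=2g-n_1$, and therefore every $n_j$ equals $g$.

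If the $j$-th family of the type has interior columns, its $g$ visiting runs are all the runs between $T_{j-1}$ and $T_j$. If it has none, those runs are single steps. This proves (iii). ■

**Lemma 3** *There are four groups of $O(n^3)$ rows and integers $k_1,\dots,k_4$ with the following property. If a sequence of length $\ell$ satisfies the conditions before (R$i$), then at most $k_i$ rows of group $i$ support it, with equality exactly when it satisfies (R$i$).*

**Proof.** *Group 1.* Take $\sigma$ and, for each ordered pair of incomparable columns, a linear extension of $\prec$ that puts them in that order. All these rows support $s$ exactly when (R1) holds.

*Group 2.* For each free column take two rows: $\sigma$ with that column moved to the front, and $\sigma$ with it moved to the end. By (R1), no dummy column is used. Suppose that $x$ of the columns required by (R2) are unused. Then $Mf-x$ free columns are unused, and at most $x$ free columns occupy turning positions. As in Lemma 1, at most $2(Mf-x)+x$ rows support $s$. The value $k_2=2Mf$ is attained exactly when $x=0$.

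*Group 3.* For each pair of free columns in different blocks, move both to the front of $\sigma$. By Lemma 2(i), a used free column needs a smaller neighbor. So the row supports $s$ exactly when both columns are unused. If $F_b$ has $u_b$ unused columns, the count is $\sum_{b<b'}u_bu_{b'}$. Since $\sum u_b=Mf$, this is at most $\binom M2f^2$, with equality exactly under (R3).

*Group 4.* Let $v\in X_i$ be turning, with $0<i<\lambda$, and let $v'\in X_{i-1}$ and $v''\in X_{i+1}$. In the digraph of all relations of $\prec$, reverse the two arcs that join $v$ to $v'$ and $v''$. The result is acyclic. Indeed, if $v$ is a valley, a cycle would give a column strictly between $v$ and one of $v',v''$, and there is none. Peaks are symmetric.

Take a topological order as a row, one for each such triple. It supports $s$ exactly when neither $v'$ nor $v''$ is a neighbor of $v$. If $v$ has $x$ neighbors in $X_{i-1}$, then by Lemma 2(iii) the number of supporting rows for $v$ is

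$$(g-x)(g-2+x)=(g-1)^2-(x-1)^2.$$

Summing over $v$ proves the claim for (R4). ■

### 3.4 Storing and Reading Bits

There are two kinds of cells. Each cell has a set of *states*, and each state spells a string of bits. Cells with no bits are discarded.

**Block cells.** Consider the maps $F_b\to\{0,\dots,\rho\}$ that take each value $i$ exactly $f_{bi}$ times. Keep as many as the largest power of two allows, and name them by bit strings. These are the states of the cell $F_b$. A regular sequence *has* state $\phi$ if, for each $i\ge1$, the $i$-th gates of $G_{b-1}$ and $G_b$ lie in one run, with exactly the columns $\phi^{-1}(i)$ between them.

**Strand cells.** A *strand* of a bundle consists of one active column from each layer. Every active column in the first layer is a cell, and its states are the strands that contain it. A regular sequence *has* such a state if the columns of the strand in successive layers are neighbors.

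To read bits from strands, we label the active columns of each layer after the first by strings of $\lfloor\log g\rfloor$ bits. The labels must be lexicographically nondecreasing along $\sigma$ within each layer. A strand spells the concatenation of its labels.

Let $\Lambda$ be the set of simultaneous labelings of all bundles. One layer has at most $\binom{2g-1}{g}\le4^g$ labelings, so

$$|\Lambda|\le4^S.\tag{5}$$

Each cell has $O_t(\log n)$ bits, and a cell with $j$ bits has at most $4^j$ states.

Let $Z\prec Z'$ be successive layers of a bundle. By Lemma 2(ii) and (R4), a regular sequence satisfies the following.

> (∗) Each column of $Z'$ has exactly one neighbor in $Z$, and different columns have different neighbors. Every step within a bundle joins successive layers.

In particular, a regular sequence has at most one state in each cell.

**Lemma 4** *Prescribe states for any set of cells, with the strands pairwise disjoint. There is a row that supports a regular sequence exactly when the sequence has all these states.*

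**Proof.** We rearrange disjoint intervals of $\sigma$.

In a bundle with prescribed strands $Q_1,\dots,Q_j$, move these strands, in this order, to the front of the bundle's interval. Keep the order of $\sigma$ within each strand and among the remaining columns.

For a maximal string $F_a,\dots,F_b$ of prescribed blocks, rearrange the interval from $G_{a-1}$ to $G_b$. First list the free columns assigned to 0. Then, for $i=1,\dots,\rho$, list the $i$-th gates and the free columns assigned to $i$, in the order of $\sigma$.

Suppose that the sequence has the prescribed states. A step with both ends in one rearranged interval stays within one strand, within the rest of the bundle, or within one index $i$. No step changes direction, so the row supports the sequence.

Conversely, suppose that the row supports the sequence. Let $Z\prec Z'$ be successive layers of a bundle. The only columns of $Z$ that precede the column of $Q_i$ in $Z'$ belong to $Q_1,\dots,Q_i$. By (∗) and induction on $i$, its neighbor in $Z$ belongs to $Q_i$. So the sequence has every prescribed strand.

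In a prescribed block, the long runs match $G_{b-1}$ with $G_b$. The same induction shows that they match gates with equal numbers. A used column of $F_b$ must lie, in the row, between the two gates of its run. It is therefore assigned to their number. In particular, the $f$ columns assigned to 0 are unused. By (R3) all other columns of $F_b$ are used, so the sequence has the prescribed state. ■

**Lemma 5** *For every assignment of bits to the cells, there are a labeling and a regular sequence whose states spell that assignment.*

**Proof.** Put the $i$-th gates into the $i$-th long run, and fill in the free columns according to the block states.

In a bundle, the $g$ cells request $g$ labels from each layer after the first. Choose the labeling with this multiset of labels, and give each cell a different column with the label it requests. This produces $g$ disjoint strands. Place them in the positions of the active columns, one strand per piece or medium run. Every other column named after a position stays in that position.

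Outside the long runs we have only permuted columns within layers. Conditions (R1)–(R4) all hold. ■

### 3.5 Counting the Bits

**Lemma 6** *The cells have $\nu\ge(1-O(1/t))h$ bits in total.*

**Proof.** We compare each part of $h$ with the bits it supplies. We use (3), (4) and the inequality $x\log(y/x)\le2\sqrt{xy}$.

*Idle runs.* Each medium run contributes at least $K\log(n/K)$. The number $r'$ of medium and long runs is therefore at most $C+h/(K\log(n/K))$.

An unmarked idle run is within $t$ runs of one of these or of an end of the pattern. So there are at most $2t(r'+1)$ unmarked idle runs. Those of length below $K/t^2$ contribute at most

$$2t(r'+1)(K/t^2)\log n=O(h/t).$$

The other idle runs contribute $O(h/t)$, by the choices of $K$ and of the marks.

*Pieces.* Summing over types and using $\lambda\ge t$, the number of bits is

$$\sum(\lambda-2)g\lfloor\log g\rfloor\ \ge\ (1-2/t)\sum\lambda g\log g-S.$$

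The runs in pieces contribute at most $\sum\lambda g\log n$. For each type, $g\le h/\log(n/K)=o(h)$. Hence $\sum\lambda g\log(n/g)\le\sum2\lambda\sqrt{ng}=o(h)$, and the loss is $O(h/t)$.

*Medium runs.* Write their lengths as $L'_1\ge L'_2\ge\cdots$, with sum $S'\le S$. Put $g_a=|Y_{at}|$. The number of bits is

$$\sum_a(t-1)g_a\lfloor\log g_a\rfloor\ \ge\ (t-1)\sum_a\log(g_a!)-S\ =\ (t-1)\sum_j\Big\lfloor\frac{L'_j-1}t\Big\rfloor\log j-S.$$

Since $L'_j\ge t^2$, this is at least $(1-2/t)\sum L'_j\log j-S$.

The numbers $j^{-1-1/t}/(t+1)$ sum to at most 1. Gibbs' inequality therefore gives

$$\sum_jL'_j\log\frac n{L'_j}\ \le\ \Big(1+\frac1t\Big)\sum_jL'_j\log j+S'\log\frac{(t+1)n}{S'}.$$

The last term is at most $2\sqrt{(t+1)nS}=O(h/t)$. So the loss is again $O(h/t)$.

*Long runs and unused columns.* Put $\theta_0=u/n$. Let $\theta_in$ be the length of the $i$-th long run, and put $\theta=\sum_{i=0}^\rho\theta_i$. Then $f_{bi}=C^2\theta_i+O(1)$. By Stirling's formula, each block has at least

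$$C^2\sum_i\theta_i\log(\theta/\theta_i)-O(C\log C)$$

bits. The blocks together thus have at least $n\sum\theta_i\log(\theta/\theta_i)-O(n/t)$ bits. This also holds for $\rho=0$, when the sum vanishes.

The corresponding part of $h$ is $n\sum\theta_i\log(1/\theta_i)$. It exceeds the main term by

$$n\theta\log(1/\theta)\le n(1-\theta)\log e=(S+1)\log e=O(h/t).\qquad\blacksquare$$

### 3.6 Assembling the Matrix

**Proof of Theorem 1.** Take $t$ large in terms of $\delta$. By Lemma 6 and (3)–(5), we have $\nu\ge(1-\delta)\log N$ and $|\Lambda|\le2^{\delta\nu}$. Since $\sigma$ supports every regular sequence, Lemma 5 gives $2^\nu\le|\Lambda|N$. Thus $\nu\le2\log N$.

Fix $\mu\in\Lambda$. For each constraint, consider every choice of states for its cells that has disjoint strands and spells a satisfying assignment. Add the row of Lemma 4, tagged with that constraint and assignment. There are at most $|\Phi|^2$ tagged rows.

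The untagged rows come from Lemma 1, which we call group 0, and from the four groups of Lemma 3. As in [8], we make these structural rows outweigh the others. Let group $i$ have $m_i$ rows. For $i=4,3,\dots,0$, repeat each of them

$$\omega_i=1+n\Big(|\Phi|^2+\sum_{j>i}\omega_jm_j\Big)$$

times. Let $k_0\ell$ be the highest score in group 0, and put $k=\sum_{i=0}^4\omega_ik_i$. The bounds on the number of rows and on the construction time follow for a suitable $c$.

Consider a $w$-OPSM of area at least $k\ell$, with column sequence $s$. All rows outside group 0 contribute less than $\omega_0$ to its area. So $s$ has the highest score in group 0, and its length is $\ell$. At least $k$ rows therefore support $s$.

If (R$i$) were the first condition to fail, $s$ would lose at least $\omega_i$ rows in group $i$. The later groups and the tagged rows cannot make up this loss. Hence $s$ is regular, and exactly $k$ untagged rows support it. It has at most one state in each cell, so Lemma 4 gives (a). Lemmas 4 and 5 give (b). ■

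## 4 Lower Bounds for Exact Solution Approaches

### 4.1 Integer Programming Formulations

We use two published results.

- **Sauer–Shelah lemma** [13, 14]. If $\Xi\subseteq\{0,1\}^\nu$ and $|\Xi|>\sum_{i\le j}\binom\nu i$, then $\Xi$ projects onto all of $\{0,1\}^I$ for some set $I$ of more than $j$ coordinates.
- **Kaibel–Weltge theorem** [7]. Let $\mathrm{COR}(j)=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^j\}$. Every linear system whose solution set maps linearly onto $\mathrm{COR}(j)$ has at least $1.5^j$ inequalities.

Splitting a formulation by the values of its integer variables is a standard step [3]. The use of the Sauer–Shelah lemma to find a hard subproblem inside any large set of solutions appears in Papadimitriou et al. [12].

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$, $c'$ and $n_0$ such that the following holds for every pattern $w$ and $n\ge n_0$. There is a rank matrix with $n$ columns and at most $n^{c'}$ rows for which every exact series of $J$ programs, each with at most $N^\gamma$ inequalities and at most $q$ binary variables, satisfies*

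$$q+\log J\ \ge\ (1-\varepsilon)\log N_w(n).$$

**Proof.** We may assume that $\varepsilon$ is rational. Apply Theorem 1 with $\delta=\varepsilon/3$. For each pair $i\le j$ of bits, take the always-true constraint on the cells that contain them. Let $p$ be the number of these constraints. Both $|\Phi|$ and the number of rows are polynomial in $n$.

By (b), a single matrix $A_\mu$ serves a set $\Xi$ of at least $2^{(1-\delta)\nu}$ assignments. By (a), its largest area is $\ell(k+p)$. Each largest $w$-OPSM has one tagged row per constraint, and all these rows agree with one assignment $\xi$.

Define a linear map $\pi$ as follows. To obtain $\pi(z)_{ij}=\pi(z)_{ji}$, sum the entries of $z$ in the rows tagged with the constraint $(i,j)$ and an assignment in which both bits are 1, and divide by $\ell$. Then $\pi$ maps each largest $w$-OPSM to its matrix $\xi\xi^{\mathsf T}$, and every $\xi\in\Xi$ occurs.

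In each program, fix the binary variables in all possible ways and add the equation $\sum z_{ij}=\ell(k+p)$. This gives at most $J2^q$ polyhedra. By exactness, $\pi$ maps each of them into $\mathrm{COR}(\nu)$. The incidence matrix of every largest $w$-OPSM is an extreme point of the convex hull in Definition 2, so it is the $z$-part of a point of one of these polyhedra.

Suppose that the claimed inequality fails. Then $J2^q<N^{1-3\delta}\le2^{(1-2\delta)\nu}$. The image of one polyhedron therefore contains $\xi\xi^{\mathsf T}$ for more than $2^{\delta\nu}$ assignments.

Choose $\eta\in(0,1/2)$ with binary entropy at most $\delta$, so that $\sum_{i\le\eta\nu}\binom\nu i\le2^{\delta\nu}$. These assignments project onto all of $\{0,1\}^I$ for some $I$ with $|I|>\eta\nu$. Keeping the coordinates in $I\times I$ maps the polyhedron onto $\mathrm{COR}(|I|)$. It therefore has at least $1.5^{\eta\nu}\ge N^{\eta/3}$ inequalities. Taking $\gamma=\eta/4$ gives a contradiction. ■

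Since $N\ge2^n-1$, Theorem 2 covers all series of polynomially many polynomial-size programs. For these, $\log J$ and $\log m$ are both $o(\log N)$, so the bound matches Proposition 1.

### 4.2 Running Times

The same construction limits general algorithms. We use the familiar device of writing the vertices of a solution in binary [1]; see [5] for FPT and W[1].

**Theorem 3** *Let $w$ be a pattern whose first $n$ letters can be computed in time polynomial in $n$.*

*(i) Suppose that the largest area of a $w$-OPSM in a rank matrix can be computed in time $O(N^\alpha(mn)^b)$, where $\alpha\ge0$ and $b\ge1$. Then, for all fixed $\varepsilon>0$ and $\kappa\ge d\ge2$, a $\kappa$-clique in a $d$-uniform hypergraph on $D$ vertices can be detected in time $O(D^{(\alpha+\varepsilon)\kappa+4db})$.*

*(ii) Unless* FPT = W[1], *no algorithm solves the $w$-OPSM problem in time $N_w(n)^{o(1)}m^{O(1)}$.*

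**Proof.** Choose a rational $\delta\in(0,1/2]$ with $(\alpha+2\delta)/(1-\delta)\le\alpha+\varepsilon$. Take the least $n\ge n_0$ with $(1-\delta)\log N\ge\kappa\lceil\log D\rceil$. In this proof, implied constants may depend on all the fixed parameters. By (1), we have $n=O(\log D)$ and $N=O(D^{\kappa/(1-\delta)}\log D)$.

Use $\kappa$ intervals of $\lceil\log D\rceil$ bits to name the vertices. For each set of $d$ names, add the constraint that they are distinct vertices forming an edge. The cells that meet one name contain at most $\lceil\log D\rceil+2c\log n$ bits. Hence $|\Phi|\le D^d(\log D)^{O(1)}$.

By Theorem 1, a clique exists exactly when some $A_\mu$ has a $w$-OPSM of area $\ell\big(k+\binom\kappa d\big)$. There are at most $N^{2\delta}$ matrices. Building and solving them all takes time $N^{\alpha+2\delta}D^{3db}(\log D)^{O(1)}$, which proves (i).

An algorithm as in (ii) satisfies the hypothesis of (i) with one fixed $b$ and every $\alpha>0$. Take $d=2$ and $\alpha=\varepsilon=1/\kappa$. The reduction is computable from $\kappa$, so one algorithm detects $\kappa$-cliques in time $\psi(\kappa)D^{8b+2}$ for some function $\psi$. Thus FPT = W[1]. ■

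In particular, unless FPT = W[1], no nonconstant periodic pattern admits a $2^{o(n\log n)}m^{O(1)}$ algorithm. Part (i) also shows that an exponent $\alpha<1$ for any one polynomial-time computable pattern would refute the hyperclique hypothesis of Lincoln et al. [9].

## 5 Conclusions

One count, the number $N_w(n)$ of sequences that a single row supports, determines how many binary variables the $w$-OPSM problem needs in the worst case. This holds for every pattern and for all polynomial-size programs that retain every optimal submatrix. Guessing a row, as Trapp and Prokopyev do, achieves essentially the whole available saving. For nonconstant periodic patterns, that saving does not affect the leading term $n\log n$.

Several questions remain. The number of rows in Theorem 2 is a polynomial whose degree depends on $\varepsilon$, and it would be useful to know how few rows suffice. Our argument does not treat integer variables of unbounded range. Finally, FPT ≠ W[1] excludes only the running time $N^{o(1)}m^{O(1)}$, and we do not know whether it forces the exponent 1 of Proposition 1.

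## References

[1] K. A. Abrahamson, R. G. Downey, and M. R. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic*, 73(3):235–276, 1995.

[2] A. Ben-Dor, B. Chor, R. Karp, and Z. Yakhini. Discovering local structure in gene expression data: the order-preserving submatrix problem. *Journal of Computational Biology*, 10(3-4):373–384, 2003.

[3] A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018. arXiv:1712.02176.

[4] L. Cheung, K. Y. Yip, D. W. Cheung, B. Kao, and M. K. Ng. On mining micro-array data by order-preserving submatrix. *International Journal of Bioinformatics Research and Applications*, 3(1):42–64, 2007.

[5] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[6] D. S. Hochbaum and A. Levin. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. *ACM Transactions on Algorithms*, 9(2), 2013.

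[7] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53(2):397–401, 2015.

[8] E. J. Kim and D. Gonçalves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.

[9] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proceedings of SODA*, 2018.

[10] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. In *Proceedings of SODA*, pages 760–776, 2011.

[11] H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.

[12] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. In *Proceedings of FOCS*, 2008.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

[14] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

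[15] *Subexponential algorithms for vertex-ordering problems*. Preprint, arXiv:2612.48266.

[16] A. C. Trapp, C. Li, and P. Flaherty. Recovering all generalized order-preserving submatrices: new exact formulations and algorithms. *Annals of Operations Research*, 2018. doi:10.1007/s10479-016-2173-9.

[17] A. C. Trapp and O. A. Prokopyev. Solving the order-preserving submatrix problem via integer programming. *INFORMS Journal on Computing*, 22(3):387–400, 2010.
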